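# SYMMETRIZED PHASE RETRIEVAL: RETRIEVAL BEFORE TRIVIALIZATION IN INFINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations of phase retrieval, gradient flow finds the signal while the loss still has spurious minima. For the recently introduced symmetrized model, this has been explained as a finite-size effect that disappears in infinite dimension. We prove that it need not disappear. Let the teacher component of the inputs be bounded, with kurtosis $1+\varepsilon$, and let the dimension tend to infinity. As $\varepsilon\to0$, randomly initialized gradient flow has an exact-recovery threshold of $(8+o(1))/\varepsilon^2$ samples per dimension, whereas spurious minima persist up to $(8.58\ldots+o(1))/\varepsilon^2$. The first constant comes from the threshold energy of a spin glass and the second from its ground state. We also find the leading constant of the logarithmic retrieval time. The proof combines an exact balance law for the overlap with a variational bound on how well gradient flow can memorize the labels over polynomially long times. Both apply to every sub-Gaussian teacher component. For Gaussian inputs, they put the dynamical threshold strictly below its replica-symmetric prediction.

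## 1 Introduction

Two sample sizes are attached to a nonconvex learning problem. Above the *trivialization threshold* the loss has no spurious minima. Above the *dynamical threshold* gradient flow succeeds from a random start. If the two agree in high dimension, studying the landscape is enough to predict learning. If they differ, one must explain why training avoids stable minima that lie at the very overlap where it starts.

Rigorous work on phase retrieval has not separated these thresholds at proportional sample size. With $N\,\mathrm{polylog}\,N$ samples the landscape is benign (Sun et al., 2018) and random initialization succeeds (Chen et al., 2019). With $O(N)$ samples, there are guarantees for a truncated activation at a large unspecified ratio (Kovačević et al., 2026), and sharp thresholds for message passing (Chen et al., 2026). In the physics literature, Sarao Mannelli et al. (2019; 2020) proposed that gradient flow succeeds once the marginal *threshold states* become unstable, whatever happens to deeper minima. Finite-size effects make this proposal hard to test (Bonnaire et al., 2025; Maillard et al., 2026).

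Anonymous (2027) introduced a model suited to this question, in which every sample is reflected across the teacher axis. They proved that its spurious minima have zero overlap with the teacher. From simulations and a replica-symmetric closure, they concluded that for Gaussian inputs both thresholds tend to about $26.86$. In their account, early retrieval comes from the initial overlap of order $N^{-1/2}$.

Here we keep their loss, symmetrization and initialization, and vary the law of the teacher component. The main difficulty is time. Retrieval takes a large multiple of $\log N$, and dynamical mean-field theory describes bounded times. Hardness results for Lipschitz algorithms (Huang & Sellke, 2025) likewise control the dynamics at bounded times, as in Sellke's (2023) identification of the threshold energy of Langevin dynamics. We control the flow up to time $N^{1/5}$.

This paper makes four contributions.

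- We derive a balance law: near zero overlap, the overlap grows exactly when the training loss exceeds two thirds of the mean squared label.
- We bound the loss that the flow can reach without using the teacher direction. This gives a retrieval criterion that does not require a trivial landscape.
- At low kurtosis we compute both thresholds and the retrieval time. The thresholds differ, and the dynamical one is the value predicted by the threshold-state mechanism.
- For Gaussian inputs, we show that the replica-symmetric value is not the dynamical threshold. We do not decide whether the two true thresholds differ in that case.

## 2 Model setup

Let $N=n+1$ and $M=\lfloor\alpha n\rfloor$, with $\alpha>1$ fixed. The teacher is $w^\star=(1,0,\dots,0)$. The samples $(Z_\mu,\xi_\mu)$ are independent, with $\xi_\mu\sim\mathcal N(0,I_n)$ independent of $Z_\mu\sim\pi$. The law $\pi$ is sub-Gaussian and satisfies
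$$\mathbb EZ^2=1,\qquad \mathbb EZ^4=1+\varepsilon .$$
Each sample has label $Z_\mu^2$ and is paired with $(Z_\mu,-\xi_\mu)$. Anonymous (2027) take $\pi=\mathcal N(0,1)$. Small $\varepsilon$ arises, for example, by keeping only those Gaussian samples whose labels lie in a narrow window with conditional mean one.

Let $X$ have rows $\xi_\mu$, and let $\langle\cdot\rangle$ denote the average over samples. Write the student as $w=(R,u)$, where $u=sv$ and $\|v\|=1$. The loss is
$$L(w)=\tfrac12\sum_\pm\big\langle (Z^2-(RZ\pm Xu)^2)^2\big\rangle=V_t(1-R^2)^2-2(1-3R^2)V_ms^2+V_\perp s^4, \tag{1}$$
where $V_t=\langle Z^4\rangle$, $V_m=\langle Z^2(Xv)^2\rangle$ and $V_\perp=\langle (Xv)^4\rangle$. We study
$$\dot w=-\nabla L(w),\qquad w(0)\sim\mathcal N(0,I_N/N).$$
Relative to Anonymous (2027), weights are divided by $\sqrt N$ and time by $N$.

The flow *retrieves* if $w(t)\to\pm w^\star$. The retrieval time $T$ is the first time that $|R|\ge0.99$. A local minimum other than $\pm w^\star$ is *spurious*. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\pi$ and $\alpha$. Let $\alpha_{\rm GD}$ be the infimum of the ratios beyond which the flow always retrieves w.h.p. Define $\alpha_{\rm triv}$ in the same way for the absence of spurious minima.

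### 2.1 A variational problem for memorization

The matrix $X$ is independent of the labels. Hence
$$\ell(v)=\min_s L(0,sv)=V_t-V_m^2/V_\perp$$
is the error with which the direction $v$ memorizes them.

On an arbitrary filtered probability space, let $(B_q)_{q\in[0,1]}$ be an $(\mathcal F_q)$-Brownian motion, and let $Z\sim\pi$ be $\mathcal F_0$-measurable. Call a random variable $r$ *admissible* if
$$\mathbb Er^2\le\frac1\alpha,\qquad \mathbb E\,\mathrm{Var}(r\mid\mathcal F_q)\le\frac{1-q}{\alpha}\quad(0\le q\le1). \tag{2}$$
Taking the infimum over all such spaces, all admissible $r$ and all $s\ge0$, define
$$\mathcal E(\alpha)=\inf\ \mathbb E\big[(Z^2-s^2(B_1+r)^2)^2\big]. \tag{3}$$
The first constraint limits how far a projection of the data can be from Gaussian. The second expresses that an iterative method builds this projection step by step. Closely related control problems describe message passing and stable algorithms in projection pursuit (Montanari & Zhou, 2024; Huang et al., 2026). We prove the bound we need directly, with no stability assumption.

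## 3 Results

Let $E_0\approx1.794$ be the unique root $E>\sqrt3$ of
$$\tfrac12\log3-\tfrac16E^2-\tfrac23\int_{\sqrt3}^E\sqrt{x^2-3}\,dx=0 .$$
The root exists because $\log 3>1$. Put $A_0=\frac83E_0^2\approx8.58$.

**Theorem 1 (Separation of the thresholds).** *For every $\delta>0$ there are $\varepsilon_0>0$ and $\alpha_0$ with the following property. Suppose $|Z|\le2$, $0<\varepsilon\le\varepsilon_0$ and $\alpha\ge\alpha_0$. Then w.h.p.:*

1. *If $\alpha\varepsilon^2\le8-\delta$, then $R(t)\to0$.*
2. *If $\alpha\varepsilon^2\ge8+\delta$, the flow retrieves, and*
$$\left|\frac{8(\varepsilon-\sqrt{8/\alpha})\,T}{\log N}-1\right|\le\delta .$$
3. *Spurious minima exist if $\alpha\varepsilon^2\le A_0-\delta$, and there are none if $\alpha\varepsilon^2\ge A_0+\delta$.*

*In particular, $\alpha_{\rm triv}/\alpha_{\rm GD}\to E_0^2/3>1$ as $\varepsilon\to0$.*

The dimension tends to infinity first. The gap therefore holds in the thermodynamic limit for each fixed law with $|Z|\le2$ and sufficiently small $\varepsilon$.

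### 3.1 One loss level governs the landscape and the dynamics

**Proposition 2 (Balance law).** *Let $X$ have full column rank, and put $\Psi=\log|R|-\frac32\|w\|^2$. Along the flow,*
$$\dot\Psi=12L-8V_t(1-R^2). \tag{4}$$
*Moreover:*

*(a) Spurious minima exist if $\min_v\ell(v)<\frac23V_t$, and there are none if $\min_v\ell(v)>\frac23V_t$.*

*(b) Suppose $\|w(t)\|^2\le K$ for all $t$. If at some time $L\le\frac23V_t-\eta$ and $R^2<\eta e^{-3K}/V_t$, then $R(t)\to0$.*

Appendix A gives the proof. Part (a) restates the curvature criterion of Anonymous (2027) in terms of the loss. Trivialization depends on whether *some* direction memorizes below $\frac23V_t$. Retrieval depends on whether the flow *finds* such a direction.

### 3.2 A barrier to memorization at long times

**Theorem 3 (Retrieval criterion).** *Let $\pi$ be sub-Gaussian and $\alpha>1$.*

*(a) For every $\delta>0$, w.h.p. $\ell(v(t))\ge\mathcal E(\alpha)-\delta$ for all $t\le N^{1/5}$.*

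*(b) If $\Delta=\mathcal E(\alpha)-\frac23\mathbb EZ^4>0$, then w.h.p. the flow retrieves and $T\le(1+o(1))\log N/(24\Delta)$.*

Part (a) is proved in Appendix B. Because the flow is analytic, it can be computed up to time $N^{1/5}$ from $o(N)$ products with $X$ and $X^\top$. We show that such a computation cannot beat (3).

Part (b) follows from the balance law (Appendix A). The same proof gives retrieval if $|R(0)|$ is reduced to $\exp(-N^{1/6})$. Success inside the gap therefore does not come from a favorable initial overlap.

### 3.3 Threshold energy against ground-state energy

Assume $|Z|\le2$, and put $\sigma=\alpha^{-1/2}$ and $\omega=\sqrt\varepsilon+\sigma$. Let $\Sigma=X^\top X/M$ and $\Sigma_Z=X^\top\mathrm{diag}(Z^2)X/M$. Bernstein's inequality on a $\frac14$-net of the sphere gives, w.h.p.,
$$\|\Sigma-I\|\le C\sigma,\qquad\|\Sigma_Z-\Sigma\|\le C\sigma\omega . \tag{5}$$
With $\mathrm{He}_k$ the monic Hermite polynomials, define
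$$H(v)=-\sqrt{\alpha/24}\,\langle \mathrm{He}_4(Xv)\rangle .$$
If $m=v^\top\Sigma v$, then $V_m=m+O(\sigma\omega)$ and $V_\perp=3m^2-3(m-1)^2-\sqrt{24}\,\sigma H$. Hence, for small $\omega$ and $0\le H(v)\le2$,
$$3\big(\ell(v)-\tfrac23V_t\big)=\varepsilon-\sqrt{8/3}\,\sigma H(v)+O(\sigma\omega). \tag{6}$$
When $H(v)<0$, the left side is at least $\varepsilon-O(\sigma\omega)$.

The field $H$ has the covariance of the spherical 4-spin glass, whose threshold energy is $\sqrt3$ and whose ground-state energy is $E_0$. Appendix C proves the three estimates we need.

**Proposition 4 (The barrier).** *For small $\omega$, $\ 3\big(\mathcal E(\alpha)-\frac23\mathbb EZ^4\big)\ge\varepsilon-\sqrt8\,\sigma-C\sigma\omega$.*

**Proposition 5 (The ground state).** *For every $\delta>0$ and all large $\alpha$, w.h.p. $|\max_vH(v)-E_0|\le\delta$.*

**Proposition 6 (The flow reaches the barrier).** *Let $\delta>0$, and let $\omega$ be small in terms of $\delta$. W.h.p. there is a time, bounded independently of $N$, at which $3(L-\frac23V_t)\le\varepsilon-(\sqrt8-2\delta)\sigma$.*

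**Proof of Theorem 1.** Apply the propositions with a tolerance $\delta'$ much smaller than $\delta$. Since $\dot R/R\le4V_t$, the overlap is at most $N^{-1/2+o(1)}$ at bounded times. Also $\|w\|$ stays bounded (Appendix A).

Claim 1 now follows from Propositions 6 and 2(b). Claim 3 follows from Proposition 5, (6) and Proposition 2(a). Proposition 4 and Theorem 3(b) give retrieval and the upper bound on $T$.

For the lower bound, recall that $L$ decreases. After the time in Proposition 6, (4) therefore gives
$$\dot\Psi\le4\big(\varepsilon-(\sqrt8-2\delta')\sigma\big)+8V_tR^2 .$$
Before $|R|$ reaches any fixed small constant, $\Psi$ must increase by at least $(\frac12-o(1))\log N$. This gives the bound. ∎

### 3.4 Gaussian inputs

Define $\mathcal E_{\rm RS}$ as in (3), keeping only the first constraint in (2). For Gaussian $Z$, its Lagrange conditions are the stationary equations (56) of Anonymous (2027), and $\mathcal E_{\rm RS}=2$ is their marginal-stability condition. Their value $26.86$ is thus a numerical evaluation of
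$$\alpha_{\rm RS}=\sup\{\alpha:\mathcal E_{\rm RS}(\alpha)\le2\}.$$

**Corollary 7.** *For Gaussian inputs, $\alpha_{\rm GD}<\alpha_{\rm RS}$.*

The replica-symmetric optimizer has a jump, which violates the second constraint in (2). Appendix D gives the details.

## 4 Discussion

Between the two thresholds, gradient flow generalizes because it cannot memorize well enough. The spurious minima in this range are robust. By Proposition 2(b), a student placed at one and given a small overlap, independent of $N$, returns to zero overlap. From a random start, however, the flow leaves the symmetry plane before it can reach the required loss.

This has a consequence for experiments. Relaxing a random student within the symmetry plane and testing its stability probes only the states that the flow reaches. That procedure need not measure trivialization.

Our separation requires small $\varepsilon$, and we have not made $\varepsilon_0$ explicit. For Gaussian inputs the bound (3) may equal the ground-state error, in which case a gap would need a different mechanism. The unsymmetrized problem is also not covered, because (4) uses the reflection symmetry.

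### AI use statement

This paper was written by an AI system. No proof relies on numerical experiments.

## A Balance law and convergence to the teacher

In Appendices A and B, constants may depend on $\pi$ and $\alpha$. W.h.p.,
$$cI\preceq\Sigma\preceq4I,\qquad\max_\mu Z_\mu^2\le C\log N,\qquad V_t=\mathbb EZ^4+o(1),\qquad L(w(0))\le C .$$
The loss decreases, and $V_tR^4+V_\perp s^4\le2L+2V_t$. Hence $\|w(t)\|$ and $\langle(Xu(t))^4\rangle$ are bounded for all time.

Put $a=R^2$, $p=V_ms^2$ and $Q=V_\perp s^4$, so that $p^2=(V_t-\ell)Q$. Differentiating (1) gives
$$\dot R=4R\,[V_t(1-a)-3p],\qquad \tfrac{d}{dt}s^2=8[(1-3a)p-Q]. \tag{7}$$

**Proof of Proposition 2.** By (7),
$$\dot\Psi=4V_t(1-a)(1-3a)-24(1-3a)p+12Q,$$
which equals (4).

For (a), first suppose $\min\ell<\frac23V_t$. At a minimizer of $L(0,\cdot)$ we have $p=Q=V_t-\ell>V_t/3$. Nearby,
$$L(R,u)-L(0,u)=a(6p-2V_t+V_ta)\ge0,$$
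so this point is a spurious minimum.

Now suppose $\min\ell>\frac23V_t$. A critical point with $a>0$ and $s>0$ has $3p=V_t(1-a)$ and $Q=(1-3a)p>0$. This gives $V_t-\ell=p/(1-3a)\ge V_t/3$, which is excluded. A critical point with $a>0$ and $s=0$ is $\pm w^\star$. A critical point with $a=0$ has $p=Q<V_t/3$, so $\partial_R^2L=4(3p-V_t)<0$.

For (b), (4) gives $\dot\Psi\le-4\eta$ as long as $a\le\eta/V_t$. From the given time $t_1$ onward, $a(t)\le a(t_1)e^{3K-8\eta(t-t_1)}$. The condition on $a$ therefore persists, and $a\to0$. ∎

**Proof of Theorem 3(b) from (a).** Minimizing (1) over $s^2\in\mathbb R$ and substituting in (4) gives
$$\dot\Psi\ge12(1-3a)^2\big(\ell(v)-\tfrac23V_t\big)+8V_ta(1-3a).$$
Fix $0<\Delta'<\Delta$. Until time $N^{1/5}$ we have $\dot\Psi\ge12\Delta'(1-3a)^2$ whenever $a\le\frac14$. Also $\Psi=\log|R|+O(1)$ and $\log|R(0)|=-(\frac12+o(1))\log N$.

So $a$ reaches any small constant $a_1$ by time $(1+o(1))\log N/[24\Delta'(1-3a_1)^2]$, and it reaches $\frac14$ a bounded time later. Since $\Psi$ increases on each excursion below $\frac14$, $a$ then stays above a positive constant until time $N^{1/5}$.

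Because $\int\|\nabla L\|^2dt\le C$, within a further time $\sqrt{\log N}$ there is an instant with $\|\nabla L\|=o(1)$. At that instant,
$$3p=V_t(1-a)+o(1),\qquad Q=(1-3a)p+o(1),\qquad 3p^2\le V_tQ .$$
These relations give $ap=o(1)$. Hence $p$, $Q$, $1-a$ and $L$ are all $o(1)$. Letting $\Delta'\uparrow\Delta$ and $a_1\downarrow0$ proves the bound on $T$.

Finally, $L\ge V_t(1-a)^2$ when $a\ge\frac13$, so $a$ remains near $1$ forever. Then (7) gives $\frac{d}{dt}s^2\le-cs^4$. Thus $s\to0$, and then $a\to1$. ∎

## B The memorization barrier

### B.1 Adaptive explorations

An *exploration of length $k$* knows $Z_1,\dots,Z_M$ and $w(0)$. It sets $e_1=v(0)$ and observes $Xe_1$. For $j=1,\dots,k-1$ it does the following.

1. Using all past observations, it chooses a unit vector $b_j\in\mathbb R^M$ orthogonal to $b_1,\dots,b_{j-1}$.
2. It observes $X^\top b_j$. The component of this vector orthogonal to $e_1,\dots,e_j$ is written $\nu_je_{j+1}$, with $\nu_j>0$ and $\|e_{j+1}\|=1$.
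3. It observes $Xe_{j+1}$.

The choices may be arbitrary measurable functions.

**Lemma 8.** *If $k=o(n)$ and $\delta>0$, then w.h.p. $\ell(v)\ge\mathcal E(\alpha)-\delta$ for every unit $v\in\mathrm{span}(e_1,\dots,e_k)$.*

**Gaussian representation.** We use Gaussian conditioning, as in Bolthausen (2014) and in query lower bounds such as Chewi et al. (2023). Given the observations, the block of $X$ orthogonal to all queried vectors is still standard Gaussian.

The exploration can therefore be generated from independent standard Gaussian vectors $g_j\in\mathbb R^M$ and $g_j'\in\mathbb R^n$. The vector $\nu_je_{j+1}$ is the component of $g_j'$ orthogonal to $e_1,\dots,e_j$. Since $X^\top b_i\in\mathrm{span}(e_1,\dots,e_{i+1})$, we have, with $\nu_0=0$,
$$Xe_j=g_j+\nu_{j-1}b_{j-1}-\sum_{i<j}(b_i\cdot g_j)\,b_i .$$
Let $\mathcal I$ consist of the $Z_\mu$, $w(0)$ and all the $g'_j$. Then $b_j$ is a function of $\mathcal I$ and $g_1,\dots,g_j$.

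The numbers $b_i\cdot g_j$ with $i<j$ are independent standard Gaussians. Their triangular matrix has operator norm $o(\sqrt n)$ w.h.p. Also $\nu_j^2\sim\chi^2_{n-j}$, so $\nu_j/\sqrt n\to1$ uniformly. Thus w.h.p., uniformly over unit $\gamma\in\mathbb R^k$,
$$\Big\|X\sum_j\gamma_je_j-y^\gamma\Big\|=o(\sqrt M),\qquad y^\gamma=\sum_j\gamma_jg_j+\sqrt{M/\alpha}\sum_{j<k}\gamma_{j+1}b_j . \tag{8}$$

**Fixing the coefficients.** Put $f_s(y,z)=(z^2-s^2y^2)^2$. Suppose the lemma fails with probability bounded below along a subsequence. The optimal scale satisfies $s^2\le\sqrt{V_t/V_\perp}\le C$.

Fix $\eta>0$. Take an $\eta$-net for the pairs $(\gamma,s)$, of size $e^{o(n)}$, in which no $\gamma_j$ vanishes. By (8) and the pigeonhole principle, we can fix a value of $\mathcal I$ and a net point $(\gamma,s_0)$ with two properties.

- The empirical law of the $Z_\mu$ is within $\eta$ of $\pi$ in the Wasserstein distance $W_8$.
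- The following event $\mathcal A$ has conditional probability $e^{-o(n)}$: there are $y\in\mathbb R^M$ and $s$ such that
$$\|y-y^\gamma\|\le C\eta\sqrt M,\qquad|s-s_0|\le\eta,\qquad\langle f_s(y,Z)\rangle\le\mathcal E(\alpha)-\delta .$$

On $\mathcal A$, choose $(y,s)$ measurably.

**Constructing an admissible variable.** Write $g_j=W(j)-W(j-1)$ for a Brownian motion $W$ in $\mathbb R^M$, and condition on $\mathcal A$. Föllmer's theorem (see Lehec, 2013) concerns any law with finite entropy $h$ relative to Wiener measure. It provides an adapted drift $\beta$ such that, under this law, $\tilde W=W-\int\beta$ is a Brownian motion in the same filtration and $\mathbb E\int\|\beta\|^2=2h$. Here $h=-\log\mathbb P(\mathcal A)=o(n)$.

Add to the initial $\sigma$-field an independent uniform index $\mu$, and a variable $Z\sim\pi$ with $\|Z-Z_\mu\|_8\le\eta$. Under the deterministic time change $q=\int_0^t\gamma_{\lceil t'\rceil}^2dt'$, the process $\int_0^t\gamma_{\lceil t'\rceil}d\tilde W_\mu(t')$ becomes a Brownian motion $B$ on $[0,1]$. Set
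$$r=\sqrt{M/\alpha}\sum_{j<k}\gamma_{j+1}(b_j)_\mu .$$
The $b_j$ are orthonormal for every outcome, so $\mathbb Er^2\le1/\alpha$ also after conditioning.

Let $q_j=\gamma_1^2+\dots+\gamma_j^2$. For $q\in[q_{j-1},q_j]$, the vectors $b_1,\dots,b_{j-1}$ are $\mathcal F_q$-measurable. The remaining terms of $r$ have second moment $(1-q_j)/\alpha\le(1-q)/\alpha$. Hence $r$ is admissible. By Cauchy–Schwarz the drift contributes at most $2h/M=o(1)$ in mean square, so
$$\|y_\mu-B_1-r\|_2\le C\eta .$$

**Removing the error.** Let $[\cdot]_K$ denote clipping to $[-K,K]$. Clipping is a contraction that fixes zero, so $[r]_K$ is admissible.

The variable $Y=B_1+[y_\mu-B_1]_K$ lies between $B_1$ and $y_\mu$, and it equals $y_\mu$ outside an event of probability $C/K^2$. On any interval, $f_s(\cdot,z)$ is bounded by the maximum of $z^4$ and its two endpoint values. Cauchy–Schwarz therefore gives
$$\mathbb Ef_s(Y,Z_\mu)\le\mathbb Ef_s(y_\mu,Z_\mu)+C/K .$$
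Since $\|Y-B_1-[r]_K\|_2\le C\eta$, we conclude that
$$\mathcal E(\alpha)\le\mathbb Ef_{s_0}(B_1+[r]_K,Z)\le\mathcal E(\alpha)-\delta+C/K+C_K\eta .$$
Choosing $K$ large and then $\eta$ small gives a contradiction. ∎

### B.2 Gradient flow is a short exploration

**Proof of Theorem 3(a).** Let $\bar t=N^{1/5}$, $X_\pm=(Z,\pm X)$ and $y_\pm=X_\pm w$. Then
$$\nabla L=\frac2M\sum_\pm X_\pm^\top\big[y_\pm(y_\pm^2-Z^2)\big],\qquad\|X_\pm\|\le C\sqrt N .$$
On the trajectory, the unnormalized norms $\|y_\pm\|_4$ and $\|Z\|_4$ are at most $CN^{1/4}$. The same holds at complex points within distance $2N^{-1/4}$ of it. Since $\|\cdot\|_6\le\|\cdot\|_4$, we have $\|\nabla L\|\le CN^{1/4}$ at these points.

A solution started within $N^{-1/4}$ of the trajectory is therefore holomorphic for $|t|\le2t_0$, where $t_0=cN^{-1/2}$, and it moves by at most $N^{-1/4}$. By Cauchy's estimate, its Taylor polynomial of degree $m$ has error at most $2^{-m}$ on $[0,t_0]$.

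At real points $\nabla^2L\succeq-(C\log N)I$. Two solutions thus separate by a factor of at most $N^{Ct}$. By induction, concatenating Taylor steps approximates the flow on $[0,\bar t]$ with error at most $(\bar t/t_0+1)N^{C\bar t}2^{-m}$.

By (7), $\dot s/s\ge-C\log N-CNs^2$, so $s(t)\ge N^{-C(1+t)}$. Taking $m=\lceil C'\bar t\log N\rceil$ therefore approximates the direction $v(t)$ to within $N^{-10}$. This changes $\ell$ by $o(1)$, since $\ell$ is $O(N\log^2N)$-Lipschitz on the sphere.

Within a step, the Taylor coefficients obey
$$(i+1)u^{(i+1)}=-\tfrac4MX^\top\phi^{(i)}.$$
Here $\phi^{(i)}$ and $R^{(i+1)}$ are polynomials in $Z$ and in $R^{(l)},Xu^{(l)}$ for $l\le i$. Choose the next $b_j$ so that $\phi^{(i)}\in\mathrm{span}(b_1,\dots,b_j)$. After that round, $u^{(i+1)}$ is a known combination of $e_1,\dots,e_{j+1}$, and $Xu^{(i+1)}$ is known.

The approximate transverse trajectory thus lies in the span of an exploration of length
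$$O(m\bar t/t_0)=O(N^{9/10}\log N)=o(N).$$
Lemma 8 completes the proof. ∎

## C The low-kurtosis limit

In this appendix, constants without subscripts are absolute.

### C.1 Proof of Proposition 4

Let $r$ be admissible, and let $\int_0^1\varphi_q\,dB_q$ be its orthogonal projection onto the stochastic integrals. By (2), $\int_q^1\mathbb E\varphi^2\le\sigma^2(1-q)$. Integrating over $q$ gives $\int_0^1q\,\mathbb E\varphi_q^2\,dq\le\sigma^2/2$.

We have $\mathrm{He}_3(B_1)=\int_0^13(B_q^2-q)\,dB_q$, and this integrand has $L^2$ norm $3\sqrt2\,q$. By Cauchy–Schwarz,
$$|\mathbb E[\mathrm{He}_3(B_1)r]|\le3\sqrt2\int_0^1q\|\varphi_q\|_2\,dq\le\tfrac{3\sqrt2}{2}\sigma .$$
Put $Y=B_1+r$. We may assume $\mathbb EY^4<\infty$. Since $\mathrm{He}_4'=4\mathrm{He}_3$ and $\mathrm{He}_4''\ge-12$,
$$\mathbb E\,\mathrm{He}_4(Y)\ge-\sqrt{72}\,\sigma-6\sigma^2 .$$
Also $\mathbb EY^2=1+O(\sigma)$ and $\mathbb E[(Z^2-1)Y^2]=\mathbb E[(Z^2-1)(2B_1r+r^2)]=O(\sigma\omega)$. The calculation behind (6) now applies with expectations in place of sample averages, and with $H\le\sqrt3+O(\sigma)$. ∎

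### C.2 Proof of Proposition 5

Let $\tilde H$ be the centered Gaussian field on the unit sphere with covariance $(v\cdot v')^4/n$. Auffinger et al. (2013) prove that $\max\tilde H\to E_0$ in probability. With $dv$ the uniform probability measure, define
$$\Phi=\frac1{\beta n}\log\int e^{\beta nH(v)}dv,$$
and define $\tilde\Phi$ likewise. The Lipschitz constant of $\tilde H$ is $O(1)$ with Gaussian tails, by a net bound on its coefficient tensor. Hence $\mathbb E\tilde\Phi\to E_0$ as $n\to\infty$ and then $\beta\to\infty$.

**Comparison.** We use Lindeberg's method (Chatterjee, 2006). Write $\beta nH=\theta\sum_\mu Y_\mu$, where $\theta\to\beta\sigma$ and $Y_\mu(v)=-\mathrm{He}_4(\xi_\mu\cdot v)/\sqrt{24}$. Each $Y_\mu$ is centered, has covariance $(v\cdot v')^4$, and is at most $2$. Replace these fields one at a time by Gaussian fields with the same covariance.

Let $\nu$ be the Gibbs measure of the other terms. Put $\psi(t)=\log\nu(e^{tY})$, and let $\nu_t$ be the tilted measure. The expectations of $\psi'(0)$ and $\psi''(0)$ are unchanged by the replacement, and $|\psi'''(t)|\le8\nu_t(|Y-2|^3)$.

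For $0\le t\le1$ this last quantity has bounded expectation in both cases. For the original field, $(2-Y)^3$ decreases in $Y$, so tilting lowers its mean. For the Gaussian field, use $d\nu_t/d\nu\le e^{t(Y-\nu(Y))}$ and Hölder's inequality. Therefore, for $\beta\sigma<1$,
$$|\mathbb E\Phi-\mathbb E\tilde\Phi|\le C\beta^2\sigma+o(1).$$
Moreover $\theta\nu(Y)\le\psi(\theta)\le2\theta$ for the original field. The Efron–Stein inequality then gives $\mathrm{Var}\,\Phi=O(1/n)$.

**Passing to the maximum.** Clearly $\Phi\le\max H$. At a maximizer $v^*$ we have $H\ge0$ w.h.p., for large $\beta$ and small $\sigma$. So $\langle(Xv^*)^4\rangle\le C$, and $\max_\mu(\xi_\mu\cdot v^*)^2=O(\sqrt n)$.

Let $y$ be a uniform unit vector orthogonal to $v^*$. Since $\|\xi_\mu\|^2/n\to1$ uniformly, the first four moments of $\xi_\mu\cdot y$ tend to the Gaussian ones, uniformly in $\mu$. Hence
$$\mathbb E_yH\big(qv^*+\sqrt{1-q^2}\,y\big)=q^4H(v^*)+o(1).$$
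Jensen's inequality on the cap $\{q\ge1-\eta\}$ gives $\Phi\ge(1-\eta)^4\max H-C_\eta/\beta-o(1)$. Choose $\eta$ small, then $\beta$ large, then $\sigma$ small. ∎

### C.3 Proof of Proposition 6

We compare the flow with a discrete iteration whose limit is the 4-spin dynamics of Cugliandolo & Kurchan (1993). Define
$$f=-\tfrac{4}{\sqrt{24}}\mathrm{He}_3,\qquad D(v)=\tfrac{\sqrt\alpha}{M}X^\top f(Xv),\qquad F(v)=(I-vv^\top)D(v).$$
Thus $F$ is the spherical gradient of $H$. By Proposition 5 we may assume $H\le2$.

Fix $\delta\in(0,1)$. We will choose a horizon $S$, then a step $\eta$, then $\omega$ small, and finally $N$ large.

**Step 1: the slow flow.** For $t\le S/\sigma$ we have $a=o(1)$. By (5),
$$\dot v=\sqrt{24}\,\sigma s^2F(v)+d,\qquad d=-4(I-vv^\top)[3s^2\Sigma-(1-3a)\Sigma_Z]v,$$
with $\|d\|\le C\sigma(|3s^2-1|+\omega)$.

While $s^2\in[\frac14,2]$, completing the square gives $\dot H\ge-C\sigma$. Since $H(v(0))=o(1)$, we get $|H|=O_S(1)$, and so $V_\perp=3+O_S(\sigma)$. Now (7) reads
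$$\tfrac d{dt}s^2=8s^2\big(1-3s^2+O_S(\sigma)\big).$$
Hence $s^2$ stays in $[\frac14,2]$, and $|3s^2-1|\le Ce^{-t}+O_S(\sigma)$.

Use the slow time $d\tau=\sqrt{24}\,\sigma s^2dt$. The range $\tau\le S$ lies within $t\le S/\sigma$. On it, $v'=F(v)+\tilde d$, where $\int_0^S\|\tilde d\|^2d\tau\to0$ as $\omega\to0$. The identity $2H'=\|F\|^2+\|v'\|^2-\|\tilde d\|^2$ gives
$$H(v(\tau))\ge-1,\qquad\int_0^S\big(\|F(v)\|^2+\|v'\|^2\big)d\tau\le5. \tag{9}$$
For $\tau\in[1,S]$,
$$L=\ell(v)+V_\perp(s^2-V_m/V_\perp)^2+o(1)=\ell(v)+O_S(\sigma^2).$$
By (6), it suffices to find $\tau\in[1,S]$ with $H(v(\tau))\ge\sqrt3-\delta$.

**Step 2: a one-sided curvature bound.** We claim that w.h.p., for all unit vectors $u$ and $y$,
$$\langle(Xu)^2(Xy)^2\rangle\ge1+2(u\cdot y)^2-C\sigma . \tag{10}$$
We follow the smoothing method of Oliveira (2016). Let $J=(\xi\cdot U)^2(\xi\cdot U')^2$. Since $J\ge0$,
$$\mathbb Ee^{-\sigma J}\le\exp\big(-\sigma\mathbb EJ+\tfrac12\sigma^2\mathbb EJ^2\big).$$
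Take the prior $\mathcal N(0,I/n)^{\otimes2}$ for $(U,U')$. Its translate $\rho$ by $(u,y)$ has relative entropy $n$. Markov's inequality and the Gibbs variational principle give, with probability at least $1-e^{-n}$ and for all $(u,y)$,
$$\sigma M\int(\mathbb EJ-\langle J\rangle)\,d\rho\le C\sigma^2M+2n .$$
By (5), $\int\langle J\rangle d\rho=\langle(Xu)^2(Xy)^2\rangle+3+O(\sigma)$. Also $\int\mathbb EJ\,d\rho=4+2(u\cdot y)^2+o(1)$. This proves (10).

Extend $H$ to the unit ball by
$$\bar H(u)=-\sqrt{\alpha/24}\,\big[\langle(Xu)^4\rangle-3\|u\|^4-6u^\top(\Sigma-I)u\big].$$
By (5) and (10), $\nabla^2\bar H\preceq CI$. On the sphere, $v\cdot\nabla\bar H(v)=4H(v)+O(1)$. So for unit vectors $v,y$ with $H(v)\ge-1$,
$$H(y)\le H(v)+F(v)\cdot(y-v)+C\|y-v\|^2. \tag{11}$$
If also $H(y)\ge-1$, adding (11) to its mirror image gives $(F(v)-F(y))\cdot(v-y)\le C\|v-y\|^2$.

**Step 3: a discrete iteration.** Let $1/\eta$ be an integer. Put $v_0=v(0)$ and $v_{k+1}=(v_k+\eta D(v_k))/c_k$ for $k\le S/\eta$, where $c_k$ normalizes the vector. Inductively, replacing each $c_k$ by its deterministic limit changes everything by $o(1)$.

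State evolution for a fixed number of polynomial steps (Yang, 2020, Theorem 2.10 and Appendix F) then applies. It says that, as $N\to\infty$, the empirical moments of $\sqrt n\,v_k$, $\sqrt n\,D(v_k)$ and $Xv_k$ converge to those of
$$\mathsf v_k=m_k\mathsf v_0+\sum_{j<k}G_{kj}\mathsf g_j,\qquad \mathsf D_k=\mathsf g_k+\frac1\sigma\sum_{j\le k}\mathbb E\Big[\frac{\partial f(\mathsf h_k)}{\partial\zeta_j}\Big]\mathsf v_j,\qquad \mathsf h_k=\zeta_k+\sigma\sum_{j<k}G_{kj}f(\mathsf h_j).$$
The coefficients are determined by $c_k\mathsf v_{k+1}=\mathsf v_k+\eta\mathsf D_k$. The variable $\mathsf v_0$ and the families $(\mathsf g_k)$ and $(\zeta_k)$ are independent centered Gaussians, with
$$\mathbb E\zeta_k\zeta_j=C_{kj}:=\mathbb E\mathsf v_k\mathsf v_j,\qquad C_{kk}=1,\qquad\mathbb E\mathsf g_k\mathsf g_j=\mathbb Ef(\mathsf h_k)f(\mathsf h_j).$$

Now let $\sigma\to0$, by induction on $k$. Hermite orthogonality gives
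$$\mathbb Ef'(\zeta_k)=\mathbb Ef''(\zeta_k)f(\zeta_j)=0,\qquad\mathbb Ef(\zeta_k)f(\zeta_j)=4C_{kj}^3,\qquad\mathbb Ef'(\zeta_k)f'(\zeta_j)=12C_{kj}^2 .$$
The limiting system, for which we keep the same notation, is
$$\mathsf D_k=\mathsf g_k+12\sum_{j<k}C_{kj}^2G_{kj}\mathsf v_j,\qquad\mathbb E\mathsf g_k\mathsf g_j=4C_{kj}^3 .$$
Its coefficients satisfy
$$c_kG_{k+1,k}=\eta,\qquad c_kG_{k+1,j}=G_{kj}+12\eta\sum_{j<i<k}C_{ki}^2G_{ki}G_{ij}\quad(j<k). \tag{12}$$
Expanding $\mathrm{He}_4(\mathsf h_k)$ to first order in $\sigma$ shows that $H(v_k)$ tends to
$$H_k=4\sum_jG_{kj}C_{kj}^3=\tfrac14\mathbb E\mathsf v_k\mathsf D_k .$$

By induction, all $m_k$, $G_{kj}$ and $C_{kj}$ are nonnegative. In particular $H_k\ge0$ and $c_k\ge1$, so the normalizations do not degenerate. From $C_{kk}=1$ we get
$$\sum_{i,j}G_{ki}G_{kj}C_{ij}^3\le\tfrac14 . \tag{13}$$
The left side is the squared norm of $\sum_jG_{kj}\mathsf v_j^{\otimes3}$. Contracting this tensor with $\mathsf v_k^{\otimes2}$ gives $\|\mathsf D_k\|_2\le2+6=8$. Consequently
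$$c_k\le1+4\eta H_k+32\eta^2. \tag{14}$$

**Step 4: the iteration tracks the flow.** For small $\omega$, w.h.p. $\|D(v_k)\|\le9$ and $H(v_k)\ge-1$ for all $k$. Thus $v_{k+1}-v_k=\eta F(v_k)+O(\eta^2)$. Let $\tilde v(\tau)$ interpolate the iterates linearly, with $\tilde v(k\eta)=v_k$. Step 2 gives
$$\tfrac{d}{d\tau}\|v-\tilde v\|^2\le C\|v-\tilde v\|^2+C\eta(1+\|F(v)\|)+C\|\tilde d\| .$$
Fix a small $\theta>0$. By (9) and Grönwall's inequality, $\sup_{[0,S]}\|v-\tilde v\|\le\theta$ once $\eta$ and then $\omega$ are small.

For $k\eta\in[1,S-1]$, (9) provides $\tau\in[k\eta,k\eta+\theta]$ with $\|F(v(\tau))\|^2\le5/\theta$. At that time $\|v(\tau)-v_k\|\le C\theta$. Hence (11) yields
$$H(v_k)\le\sup_{[1,S]}H(v(\tau))+C\sqrt\theta. \tag{15}$$

**Step 5: the flow cannot stall below $\sqrt3$.** Put $b=\sqrt{12}\,(1-\delta/8)$ and $\lambda=4\sqrt3-\delta$, so that $\lambda<2b$. Let $x$ have the semicircle law on $[-2,2]$. Choose an integer $\Lambda$ such that
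$$\int_0^\Lambda\mathbb Ee^{(bx-\lambda)\tau}d\tau>2 .$$
Take $S$ large in terms of $\Lambda$ and $\delta$. By (9), some interval of length $\Lambda$ in $[1,S-1]$, with integer endpoints, satisfies $\Lambda\int\|v'\|^2\le\delta/8$. Any two states in this interval have overlap at least $1-\delta/16$.

Suppose that $H(v(\tau))<\sqrt3-\delta$ throughout $[1,S]$, and let $\mathcal J$ be the set of indices in that interval. For small $\theta$, $\eta$ and $\omega$, Step 4 and (14)–(15) give
$$C_{kj}\ge1-\delta/8,\qquad c_k\le c:=1+\eta\lambda\qquad(j,k\in\mathcal J).$$
All terms in (12) are nonnegative. So $G_{kj}\ge y_{k-j}$ for $j<k$ in $\mathcal J$, where
$$y_1=\eta/c,\qquad cy_{m+1}=y_m+\eta b^2\sum_{0<i<m}y_iy_{m-i}.$$
This is the recursion for weighted Motzkin paths; see Guionnet & Mazza (2005) for its continuous analogue. Its solution is
$$y_{m+1}=\eta\,c^{-m-1}\,\mathbb E(1+\eta bx)^m .$$
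As $\eta\to0$, the sum of $y_m$ over $m\le\Lambda/\eta$ tends to the integral above. For the last index $k$ of $\mathcal J$, we therefore have $\sum_{j\in\mathcal J,\,j<k}G_{kj}>1$.

On the other hand $C_{ij}^3\ge\frac14$ on $\mathcal J$, so (13) bounds the same sum by $1$. This contradiction completes the proof. ∎

## D Gaussian inputs

**Proof of Corollary 7.** First, $1<\alpha_{\rm RS}<\infty$. Indeed, the exact fit $|Z|\,\mathrm{sign}(B_1)$ is feasible for $\alpha\le(1-4/\pi^2)^{-1}$. By Fatou's lemma, $\mathcal E_{\rm RS}$ tends to $8/3$ as $\alpha\to\infty$.

The function $\mathcal E$ is nondecreasing. By Theorem 3, it suffices to find $\alpha\in(1,\alpha_{\rm RS})$ with $\mathcal E(\alpha)>2$. Suppose there is none. Then there are $\alpha_k\uparrow\alpha_{\rm RS}$ and variables $Y_k=s_k(B_1+r_k)$, with $r_k$ admissible at $\alpha_k$ and loss at most $2+o(1)$.

The $s_k$ are bounded, because $\|Y_k\|_4\le C$ and $\|B_1+r_k\|_2\ge1-\alpha_k^{-1/2}$. They stay away from zero, because $Y_k\to0$ would force a limiting loss of at least $3$. Pass to a subsequence with $s_k\to s>0$.

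Allowing extra randomness, define
$$\chi(x)=\inf\{\mathbb E(Z^2-Y^2)^2:\ \mathbb E(Y-sB_1)^2\le x\}.$$
This function is convex, by mixing, and it vanishes for large $x$. It exceeds $2$ for $x<x_0=s^2/\alpha_{\rm RS}$. By continuity and the choice of $Y_k$, we have $\chi(x_0)=2$. A supporting line at $x_0$ has slope $-\lambda<0$. Hence $Y_k$ asymptotically minimizes
$$\mathbb E\big[(Z^2-Y^2)^2+\lambda(Y-sB_1)^2\big].$$
For $B_1\ne0$ the pointwise minimizer $y^*(B_1,Z)$ is unique, so $Y_k-y^*\to0$ in probability. This minimizer has the sign of $B_1$ and satisfies $(y^*)^2\ge Z^2-\lambda/2$.

Let $(Y_k',B_1')$ be a conditionally independent copy of $(Y_k,B_1)$ given $\mathcal F_q$. By (2),
$$\mathbb E(Y_k-Y_k')^2\le C(1-q).$$
The signs of $B_1$ and $B_1'$ differ with probability $\arccos(q)/\pi$, independently of $Z$. Restricting to $Z^2>\lambda/2+1$ gives
$$\liminf_k\mathbb E(Y_k-Y_k')^2\ge c\sqrt{1-q}.$$
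These two bounds are incompatible for $q$ close to $1$. ∎
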